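# Reserving Inventory for Surprise Bags: A Short Proof of the Optimal Ratio Under Productwise Profitability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng, Lee, Lyu, and Zheng study a retailer who divides perishable inventory between regular sales and surprise bags, with arbitrarily correlated demand and linear constraints on expected bag composition. They assume that the composition budgets are nonnegative and that no product loses money in expectation in the regular channel alone. Their main theorem is that an LP-based reservation policy attains the optimal competitive ratio $1/(2+\kappa)$, where $\kappa\in[0,1]$ is the waste cost divided by the bag reward. We give a short, self-contained proof under the same assumptions. The guarantee follows from evaluating the policy's linear program at one explicit point and applying one counting inequality. The argument needs no duality, no auxiliary linear program, and no structural property of optimal solutions.

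## 1. Introduction

Food retailers stock perishable products before they know demand, and must pay to discard what does not sell. Surprise bags provide a second outlet: a customer buys a discounted bag whose contents the retailer chooses later. Yang and Yu [2026] compare this mechanism with other clearance schemes, and Zhou et al. [2024] study how the bags should be designed.

Feng et al. [2026] consider the inventory decision within a selling day. Every bag sold must be filled, so selling one may displace a more valuable regular sale. Their *LP-based reservation policy* solves a linear program (LP) at the start of the day, rounds the solution, and sets the selected units aside for bags. Suppose that each product has nonnegative expected profit in the regular channel alone. Their Theorem 1 states that the policy then earns at least $1/(2+\kappa)$ of the expected profit of a clairvoyant retailer, and that no online policy can guarantee more.

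We know of two proofs, both in that paper. The first, in their Sections EC.5.2 and EC.8, bounds the benchmark by a second LP and compares the two programs by dual fitting. The second, in their Section EC.4, treats bags of $m$ units and gives a more elementary, primal proof when $m=1$. Both rely on *suffix-form* solutions, which reserve the units of each product that are least likely to sell. An exchange argument produces such a solution, and the suffix form is then tracked through the rounding. This leads to our question:

*Can the optimal guarantee be proved without knowing anything about the shape of an optimal reservation?*

### 1.1. Our Contributions

We show that it can, for the same policy and under the same assumptions. Write SR for the policy, OPT for the clairvoyant optimum, $F$ for the LP objective, and $u^*$ for an optimal LP solution. The proof of the guarantee is the chain

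$$
\mathbb E[\mathrm{Profit}[\mathrm{SR}]]\ \ge\ F(u^*)\ \ge\ F(\hat u)\ \ge\ \frac{1}{2+\kappa}\,\mathbb E[\mathrm{Profit}[\mathrm{OPT}]],
$$

where $\hat u$ is an explicit feasible point. Two observations supply the outer inequalities.

**A flat plan.** The LP assigns a regular-channel value to every unit. These values may be negative, and the profitability assumption controls only their sum over each product. A suffix reservation leaves behind a partial sum, whose sign needs a separate argument. We instead choose $\hat u$ to reserve *every unit of a product with the same probability*. What remains is a multiple of the full sum, so the assumption applies directly (Lemma 1). Such a plan is usually suboptimal, but it already attains the required ratio.

**A counting inequality.** Feng et al. use suffix form to show that the rounded policy earns exactly the LP value. The theorem needs only that it earns at least this value. That holds for every feasible plan, by counting unreserved units (Lemma 3).

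The table lists the steps that these two observations replace.

| Step | Dual-fitting proof | Primal proof | This proof |
|---|---|---|---|
| Exchange argument for suffix form | used | used twice | not used |
| Preservation of suffix form under rounding | used | used | not used |
| Second LP bounding the benchmark | used | used | not used |
| Duality and productwise case analysis | used | not used | not used |
| Signs of integer and fractional prefix sums | not used | used | not used |

**Ideas taken from earlier work.** The model, the policy, the theorem, the benchmark bound (3), and the hard instance are due to Feng et al. [2026]. Their primal proof also contains the tradeoff between regular-only profit and bag revenue that determines the constant. At $\kappa=0$, the hard instance is the familiar example showing that the factor $1/2$ in the prophet inequality [Samuel-Cahn, 1984] is tight. Scaling down a benchmark's allocation probabilities is a standard device in Bayesian online allocation [Alaei, 2014; Chawla et al., 2010; Feldman et al., 2016]. The rounding procedure goes back to Deville and Tillé [1998] and Srinivasan [2001]; see also Gandhi et al. [2006].

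We prove every fact that we use. We do not revisit the separate results of Feng et al. on adaptive re-solving and deferred assignment.

## 2. Preliminaries

There are $N$ products and $T$ periods, and product $i$ starts with $q_i\ge1$ units. A unit of product $i$ earns $r_i$ if sold regularly, earns $s>0$ if placed in a bag, and costs $w$ if discarded, where $r_i>s\ge w\ge0$. The regular demands $d_{i,t}$ have a known, arbitrary joint distribution. All stocks, demands, caps, and decisions are nonnegative integers.

In period $t$, the retailer displays $x_{i,t}\le X_i$ units of product $i$ from the stock on hand and offers $y_t\le Y$ bags. Every offered bag sells. Total regular sales of product $i$ are

$$
\sigma_i\triangleq\sum_{t}\min\{d_{i,t},x_{i,t}\}.
$$

After period $T$, the retailer fills the bags using $z_i\le q_i-\sigma_i$ units of each product $i$, where $\sum_i z_i=\sum_t y_t$, and discards the rest. A policy is *feasible* if it meets these requirements surely and also satisfies the composition constraints

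$$
\sum_i a_{i,\ell}\,\mathbb E[z_i]\le b_\ell,\qquad \ell\in[L], \tag{1}
$$

where $a_{i,\ell}\in\mathbb R$ and $b_\ell\ge0$. Since $q_i-\sigma_i-z_i$ units of product $i$ are discarded,

$$
\mathrm{Profit}=\sum_i\big[(r_i+w)\sigma_i+(s+w)z_i-wq_i\big]. \tag{2}
$$

An *online* policy bases its period-$t$ decisions only on the instance, earlier demands, and random seeds independent of the demand process. The benchmark OPT maximizes expected profit among feasible policies that see all demands in advance.

No policy can make more regular sales of product $i$ than

$$
\chi_i\triangleq\min\Big\{q_i,\ \sum_t\min\{d_{i,t},X_i\}\Big\}.
$$

Suppose that $n\le q_i$ units are sold *greedily*, meaning that as many of them as possible are displayed in each period. Then period $t$ sells $\min\{d_{i,t},X_i\}$ units or exhausts the stock, so total sales are $\min\{n,\chi_i\}$.

The *regular-only policy* offers no bags and sells all inventory greedily. It is feasible because $b_\ell\ge0$, and its expected profit from product $i$ is

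$$
R_i\triangleq(r_i+w)\,\mathbb E[\chi_i]-wq_i .
$$

**Assumption 1 (Productwise regular-channel profitability).** *Every product has $R_i\ge0$.*

**Definition 1 ($\alpha$-competitive policy).** We call a feasible online policy *$\alpha$-competitive* if its expected profit is at least $\alpha\,\mathbb E[\mathrm{Profit}[\mathrm{OPT}]]$ whenever Assumption 1 holds.

## 3. LP-Based Reservation Policy

We first find a good solution of the planning problem, then show how any solution is implemented, and finally prove the theorem. Throughout, let $\kappa\triangleq w/s$ and $\alpha\triangleq1/(2+\kappa)$, so that

$$
(1-\alpha)s=\alpha(s+w).
$$

### 3.1. Planning a Flat Reservation

Let $\mathcal U\triangleq\{(i,k):i\in[N],\,k\in[q_i]\}$ be the set of units. Put $p_{i,k}\triangleq\Pr[\chi_i\ge k]$, and define the *regular value* $v_{i,k}\triangleq(r_i+w)p_{i,k}-w$. Since $\sum_k p_{i,k}=\mathbb E[\chi_i]$, we have $\sum_k v_{i,k}=R_i$. The planning problem of Feng et al. is

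$$
\begin{aligned}
\max_{u\in[0,1]^{\mathcal U}}\quad & F(u)\triangleq\sum_{i,k}\big[(1-u_{i,k})v_{i,k}+s\,u_{i,k}\big]\\
\text{s.t.}\quad & \sum_{i,k}u_{i,k}\le TY,\qquad \sum_{i,k}a_{i,\ell}\,u_{i,k}\le b_\ell\quad(\ell\in[L]).
\end{aligned}
\tag{LP}
$$

A *plan* is a feasible solution of (LP).

**Lemma 1 (Flat plan).** *Under Assumption 1, some plan $\hat u$ satisfies $F(\hat u)\ge\alpha\,\mathbb E[\mathrm{Profit}[\mathrm{OPT}]]$.*

*Proof.* Let $\bar z_i$ be the expected number of units of product $i$ that OPT places in bags. By (2) and $\sigma_i\le\chi_i$,

$$
\mathbb E[\mathrm{Profit}[\mathrm{OPT}]]\le\sum_i\big[R_i+(s+w)\bar z_i\big]. \tag{3}
$$

Feasibility of OPT gives

$$
0\le\bar z_i\le q_i,\qquad \sum_i\bar z_i\le TY,\qquad \sum_i a_{i,\ell}\,\bar z_i\le b_\ell. \tag{4}
$$

Let $\theta_i\triangleq(1-\alpha)\bar z_i/q_i$, and set $\hat u_{i,k}\triangleq\theta_i$ for every $k$. This is a plan by (4), because the right-hand sides $TY$ and $b_\ell$ are nonnegative. Since $1-\theta_i\ge\alpha$ and $R_i\ge0$,

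$$
F(\hat u)=\sum_i\big[(1-\theta_i)R_i+(1-\alpha)s\,\bar z_i\big]\ \ge\ \alpha\sum_i\big[R_i+(s+w)\bar z_i\big].
$$

Now apply (3). □

### 3.2. Implementing an Arbitrary Plan

*Dependent rounding* turns $u\in[0,1]^{\mathcal U}$ into a random vector $U\in\{0,1\}^{\mathcal U}$ as follows. While at least two coordinates are fractional, take the first two, with values $\beta$ and $\gamma$. Replace them by $\beta+\Delta$ and $\gamma-\Delta$, where $\Delta$ is a fresh mean-zero random variable taking the two values $\min\{1-\beta,\gamma\}$ and $-\min\{\beta,1-\gamma\}$. If one fractional coordinate remains, replace it by a Bernoulli variable with that mean.

**Lemma 2 (Standard rounding properties).** *We have $\mathbb E[U]=u$, and $\sum_{i,k}U_{i,k}$ is surely the floor or the ceiling of $\sum_{i,k}u_{i,k}$.*

*Proof.* Each step makes another coordinate integral and preserves all means. The pair steps preserve the total, and the Bernoulli step changes it by less than one. □

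Given a plan $u$, the policy $\Pi(u)$ acts as follows.

1. Round $u$ to $U$, independently of demand, and set aside $z_i=\sum_kU_{i,k}$ units of each product $i$.
2. Sell the other units greedily in the regular channel.
3. In each period, offer as many bags as the cap $Y$ allows, until $\sum_i z_i$ have been offered. Fill them with the units set aside.

The *LP-based reservation policy* is $\mathrm{SR}\triangleq\Pi(u^*)$, where $u^*$ is any optimal plan.

Algorithm 2 of Feng et al. is the special case in which ties are broken in favor of a suffix-form optimum. (One exists because $v_{i,k}$ is nonincreasing in $k$, so packing each product's mass into its highest indices cannot lower $F$.) Our proof does not use this choice.

**Lemma 3 (Every plan earns at least its value).** *For every plan $u$, the online policy $\Pi(u)$ is feasible and $\mathbb E[\mathrm{Profit}[\Pi(u)]]\ge F(u)$.*

*Proof.* Since $TY$ is an integer, Lemma 2 gives $\sum_i z_i\le TY$ surely. Hence exactly $\sum_i z_i$ bags are sold, and the units set aside fill them. Lemma 2 also gives $\mathbb E[z_i]=\sum_k u_{i,k}$, which implies (1).

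The regular sales of product $i$ satisfy

$$
\sigma_i=\min\{\chi_i,\ q_i-z_i\}\ \ge\ \sum_{k=1}^{\chi_i}(1-U_{i,k}).
$$

Indeed, the sum has $\chi_i$ terms in $\{0,1\}$, and extending it to all $k\le q_i$ gives $q_i-z_i$. As $U$ is independent of $\chi_i$, we obtain $\mathbb E[\sigma_i]\ge\sum_kp_{i,k}(1-u_{i,k})$. Substituting into (2),

$$
\mathbb E[\mathrm{Profit}[\Pi(u)]]\ge\sum_{i,k}\big[(r_i+w)p_{i,k}(1-u_{i,k})+(s+w)u_{i,k}-w\big]=F(u).\qquad\square
$$

### 3.3. Competitive Performance

**Theorem 1 (Optimal competitive ratio; Feng et al., 2026).** *Let $\kappa=w/s\in[0,1]$.*

*(i) Under Assumption 1, SR is $\frac1{2+\kappa}$-competitive, and hence $\frac13$-competitive.*

*(ii) For each $\kappa\in[0,1]$ and $\varepsilon>0$, some instance with $w/s=\kappa$ satisfies Assumption 1 and admits no feasible online policy with expected profit above $\big(\frac1{2+\kappa}+\varepsilon\big)\mathbb E[\mathrm{Profit}[\mathrm{OPT}]]$.*

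*Proof.* (i) By Lemma 3, the optimality of $u^*$, and Lemma 1, the policy is feasible and

$$
\mathbb E[\mathrm{Profit}[\mathrm{SR}]]\ge F(u^*)\ge F(\hat u)\ge\alpha\,\mathbb E[\mathrm{Profit}[\mathrm{OPT}]].
$$

The ratio $1/3$ follows because $\alpha\ge1/3$ and the benchmark is at least $\sum_iR_i\ge0$.

(ii) Fix $\delta\in(0,1)$. Take $N=T=q_1=X_1=Y=1$, no composition constraints, and

$$
s=1,\qquad w=\kappa,\qquad r_1=\frac{1+\kappa}{\delta}-\kappa>1.
$$

Let the demand $d$ be Bernoulli with mean $\delta$. By (2), a feasible policy that displays $x$ units and offers $y$ bags earns

$$
(1+\kappa)\Big(\frac{xd}{\delta}+y\Big)-\kappa.
$$

A feasible online policy chooses $(x,y)$ independently of $d$. It must have $x+y\le1$, since $x=y=1$ would leave the bag unfilled when $d=1$. Its expected profit is therefore $(1+\kappa)\mathbb E[x+y]-\kappa\le1$. The regular-only policy attains equality, so Assumption 1 holds.

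The clairvoyant choice $(x,y)=(d,1-d)$ is feasible and earns $2+\kappa-(1+\kappa)\delta$ in expectation. Taking $\delta$ small enough proves the claim. □

This completes the proof of the main theorem. The same argument has two further uses.

**Remark 1 (Unknown demand distribution).** In Lemma 1, replace $\bar z$ by a vector that maximizes $\sum_i\bar z_i$ subject to (4). Inequality (3) remains true, and the rest of the proof is unchanged. The resulting flat plan depends on neither the demand distribution nor the rewards $r_i$. By Lemma 3, $\Pi(\hat u)$ attains the ratio $1/(2+\kappa)$ under Assumption 1 without knowing either.

**Remark 2 ($m$-unit bags).** The savings over the primal proof of Feng et al. do not come from restricting to one-unit bags. Section EC.1 derives their $m$-unit guarantee from the same flat plan.

## 4. Conclusion and Future Directions

Under productwise regular-channel profitability, the optimal guarantee rests on two facts. Every plan earns at least its LP value, and a plan that treats all units of a product alike already attains $1/(2+\kappa)$ of the benchmark. Ranking units by their regular values can increase profit on a given instance, but the worst-case ratio does not require it.

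The flat plan is feasible because the composition constraints involve only expected product totals. It would be interesting to find an equally simple comparison plan when constraints apply to the contents of each individual bag.

## EC.1. Extension to $m$-Unit Bags

Suppose that each bag earns $s$ and contains exactly $m$ units, so that $\sum_i z_i=m\sum_t y_t$. Then (2) holds with $s/m$ in place of $s$. We make the same substitution in $F$, $\kappa$, and $\alpha$.

For this model, Feng et al. choose a probability vector $(\rho_h)$ on the integers $0\le h\le\min\{TY,\sum_iq_i/m\}$, together with vectors $u^h\in[0,\rho_h]^{\mathcal U}$ whose coordinates sum to $mh\rho_h$. Their program maximizes $F(u)$, where $u=\sum_hu^h$, subject to the composition rows of (LP). Their policy draws $h$ from $\rho$ and rounds $u^h/\rho_h$ to $U$. It sets the selected units aside, offers $h$ bags over the horizon, and sells the other units greedily.

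**Proposition EC.1 (Feng et al., 2026).** *If $r_i\ge s/m\ge w$ for all $i$ and Assumption 1 holds, this policy is $1/(2+mw/s)$-competitive.*

*Proof.* By Lemma 2, exactly $mh$ units are set aside and $\mathbb E[U]=u$. The policy is therefore feasible, and the profit calculation in Lemma 3 shows that it earns at least the optimal value of the program.

Let OPT sell $H$ bags using $z_i^*$ units of product $i$, and put

$$
\hat\rho_h=(1-\alpha)\Pr[H=h]+\alpha\,\mathbf 1\{h=0\},\qquad
\hat u^h_{i,k}=\frac{1-\alpha}{q_i}\,\mathbb E\big[z_i^*\,\mathbf 1\{H=h\}\big].
$$

Since $z_i^*\le q_i$ and $\sum_iz_i^*=mH$, the vector $\hat u^h$ lies in $[0,\hat\rho_h]^{\mathcal U}$ and its coordinates sum to $mh\hat\rho_h$. Moreover, $\sum_h\hat u^h$ is the flat vector $\hat u$ of Lemma 1 with $\bar z_i=\mathbb E[z_i^*]$. As in that lemma, $\hat u$ satisfies the composition rows and $F(\hat u)\ge\alpha\,\mathbb E[\mathrm{Profit}[\mathrm{OPT}]]$. The optimal value of the program is at least $F(\hat u)$, which proves the claim. □
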